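\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\w}{\mathrm{W}}
\newcommand{\aopt}{a^{\mathrm{opt}}}
\newcommand{\pbest}{\mathrm{PoSE}_{\mathrm{best}}}
\newcommand{\pbetter}{\mathrm{PoSE}_{\mathrm{better}}}

\title{Noise Tolerance of Best and Better Response Processes\\
in Covering Games through Sink Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents act on private estimates of a common objective, their response
processes need not converge, and long-run performance is described by sink
equilibria. We study how much noise these equilibria tolerate in the covering
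model of Konda, Chandan and Marden, assuming independent, unbiased Gaussian
estimates with relative standard deviation $d$. With $n$ agents and $|\cR|$
resources, their guarantee becomes void at a noise level of order
$1/(n|\cR|)$. Let $M$ bound the number of actions per agent, and let
$\tau=d\sqrt{2\ln M}$. For best responses, we prove that the expected price of
sinking is at least $(1-7d)/(2+\tau)$ for all $n$ and $|\cR|$. This is
asymptotically exact as $d\to0$, uniformly in $M$. Uniformly random better
responses, with ties allowed, amplify the same noise by a factor of $M$: for
large $M$ and $\tau\le1/20$, the worst case over instances with
$n|\cR|\le M^3$ is $\Theta(1/(1+\tau M))$. The matching example turns unbiased
errors into a persistent cycle that destroys welfare. As $\tau M\to\infty$,
with high probability it has a better response sink of vanishing efficiency,
while all of its best response sinks and coarse correlated equilibria are
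asymptotically optimal.
\end{abstract}

\section{Introduction}

A standard way to coordinate a multi-agent system is to let each agent
repeatedly improve the global objective. In covering problems, every Nash
equilibrium of the resulting game attains half of the optimal welfare
\cite{vetta,rough}. If the agents must estimate the values of the resources,
however, they optimize slightly different objectives and may cycle forever.
The relevant outcomes are then the \emph{sink equilibria} \cite{gmv}, and the
efficiency of the worst one is the \emph{price of sinking}.

Konda, Chandan and Marden \cite{kcm} bound the price of sinking in terms of the
misalignment between utilities and welfare. Their first application is a
covering problem with Gaussian estimates. For unbiased estimates with relative
standard deviation $d$, they show that the expected price of sinking under best
responses is at least
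\begin{equation}\label{eq:old}
\tfrac12\big(1-4\sqrt{2/\pi}\;n|\cR|\,d\big),
\end{equation}
where $n$ is the number of agents and $\cR$ is the set of resources
\cite[Prop.~1]{kcm}. They leave the deterioration with $n$ as an open issue.
For better responses, they show that every sink of a smooth game contains at
least one joint action that meets the smoothness guarantee
\cite[Prop.~5]{kcm}.

\textbf{How much noise can best responses tolerate?} We show that for
independent, unbiased errors, neither $n$ nor $|\cR|$ needs to appear in the
guarantee. If each agent has at most $M$ actions and $\tau=d\sqrt{2\ln M}$, the
worst expected price of sinking is $(1+o(1))/(2+\tau)$ as $d\to0$
(Theorem~\ref{thm:best}). The difficulty is that the worst sink is selected
after the noise is drawn. In a large system some estimates are negative and
others are arbitrarily inflated, and a sink may be built around them.

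\textbf{Is a better response sink also efficient on average?} It need not be,
even for very small noise. For large $M$, $\tau\le1/20$ and $n|\cR|\le M^3$,
the worst expected price of sinking is $\Theta(1/(1+\tau M))$
(Corollary~\ref{cor}). In this range, a constant guarantee survives only up to
$d$ of order $1/(M\sqrt{\ln M})$, against $1/\sqrt{\ln M}$ for best responses.
The loss comes from non-convergence: in our example, all coarse correlated
equilibria are nearly optimal when $\tau M$ is large
(Theorem~\ref{thm:better}).

Besides \cite{kcm}, the closest work is \cite{mission}, which determines the
pure price of anarchy of covering games with adversarial relative errors of at
most $\delta<1$. For the utilities used here it equals $(1-\delta)/2$. Applying
this to Gaussian errors through a union bound requires $\delta$ of order
$d\sqrt{\ln(n|\cR|)}$, and it does not address sinks. Covering games with
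random resource values are studied in \cite{fpm}, and noise in the choice rule
in \cite{sb}. Dynamics in near-potential games are analyzed in \cite{cop}, and
\cite{bs} surveys both kinds of sinks. We borrow several ideas. Charging
marginal contributions in update order is familiar from the analysis of best
response walks \cite{mv}. The term $d\sqrt{2\ln M}$ reflects the optimizer's
curse \cite{sw}. Our main example embeds the exclusion process with open
boundaries \cite{ddm}, used like a handshake pipeline \cite{suth}, and we bound
its speed through the last-passage representation that goes back to
\cite{rost}.

Section~\ref{sec:prelim} gives the model. Section~\ref{sec:main} treats best
responses, Section~\ref{sec:better} treats better responses, and
Section~\ref{sec:conc} concludes. Two probabilistic lemmas are proved in the
Appendix.

\section{Preliminaries}\label{sec:prelim}

An \emph{instance} consists of $n$ agents and a finite set $\cR$ of resources
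with values $v_r\ge0$. Each agent has a nonempty set of at most $M$ actions,
where $M\ge2$, and each action is a subset of $\cR$. Agent $i$ holds the
estimates
\[
v^i_r=v_r(1+d\,g_{ir}),
\]
where $d>0$ and the $g_{ir}$ are independent standard normal variables, drawn
once before play. This is \cite[Example~1]{kcm} with zero bias and independent
errors. Throughout,
\[
\tau=d\sqrt{2\ln M}.
\]
We write $v(S)=\sum_{r\in S}v_r$, and similarly for other weights. We also
write $x^{\pm}=\max(\pm x,0)$, and we use the bound $\Pr(|g|>x)\le e^{-x^2/2}$
for a standard normal $g$ and $x\ge0$.

A joint action $a$ covers $C(a)=\bigcup_i a_i$. The welfare and the utilities
are
\[
\w(a)=v(C(a)),\qquad \mathrm{U}_i(a)=v^i(C(a)).
\]
We fix a maximizer $\aopt$ of $\w$ and assume $\w(\aopt)>0$. Let
$Q_i(b,a)=b\setminus\bigcup_{j\ne i}a_j$. Given the actions of the others,
agent $i$ ranks its actions $b$ by $v^i(Q_i(b,a))$.

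In both processes of \cite{kcm}, a uniformly random agent is selected at each
step. In the \emph{best response process}, it picks uniformly among its
utility-maximizing actions. In the \emph{better response process}, it picks
uniformly among the actions that are at least as good as its current one,
including that action itself.

\begin{defn}
A \emph{sink equilibrium}, or \emph{sink}, of either process is a stationary
distribution $\sigma$ supported on a closed communicating class. The
\emph{efficiency} of a distribution $\sigma$ on joint actions is
$\E_\sigma[\w]/\w(\aopt)$. The least efficiencies of a sink of the two
processes are denoted by $\pbest$ and $\pbetter$.
\end{defn}

Both quantities depend on the estimates. In $\E[\pbest]$ and $\E[\pbetter]$,
the minimum over sinks is taken inside the expectation.

We will sometimes \emph{split} a resource into $s$ equal pieces that belong to
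the same actions. This is equivalent to replacing $d$ by $d/\sqrt s$ on that
resource.

\section{Main Results}\label{sec:main}

Our first theorem replaces Eq.~\eqref{eq:old} by an asymptotically exact bound.
It does not require best responses to be unique.

\begin{thm}\label{thm:best}
Every instance with at most $M$ actions per agent satisfies
\[
\E[\pbest]\ge\frac{1-7d}{2+\tau}.
\]
As $d\to0$, the infimum of $\E[\pbest]$ over these instances is
$(1+o(1))/(2+\tau)$, uniformly in $M\ge2$.
\end{thm}

\begin{proof}[Proof of the guarantee]
We may assume that $d\le1/7$ and $\w(\aopt)=1$. For an ordering $\pi$ of the
agents, let
\[
F_i^\pi(a)=a_i\setminus\bigcup_{j\text{ before }i}a_j .
\]
These sets partition $C(a)$. The first lemma relates them to the dynamics.

\begin{lemma}\label{lem:couple}
Fix the estimates and a sink $\sigma$. There are jointly distributed
$a\sim\sigma$, a uniform ordering $\pi$, and $a^{(1)},\dots,a^{(n)}\sim\sigma$
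with the following property. For each $i$, the action $a_i$ is a uniformly
random best response to $a^{(i)}$, and
$Q_i(a_i,a^{(i)})\subseteq F_i^\pi(a)$.
\end{lemma}

\begin{proof}
Run the stationary process over all integer times, and let $a$ be its state at
time $0$. Let $T_i\le0$ be the last time at which $i$ was selected, and let
$a^{(i)}$ be the state at time $T_i-1$. The event $\{T_i=s\}$ depends only on
the selections at times $s,\dots,0$. These are independent of the state at time
$s-1$ and of the randomness used to break ties. Hence $(a^{(i)},a_i)$ has the
stated law. Let $\pi$ order the agents by increasing $T_i$. It is uniform by
symmetry. If $j$ precedes $i$, then $a^{(i)}_j=a_j$, which gives the inclusion.
\end{proof}

Fix a partition of $C(\aopt)$ into sets $O_i\subseteq\aopt_i$, and let
$o_i=v(O_i)$, so that $\sum_io_i=1$. Put $D_i=\aopt_i\setminus O_i$. Define the
capped weights $w^i_r=\min\{|v^i_r|,o_i\}$ and the error terms
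\begin{align*}
Y_\pi&=\max_a\Big[\sum_iw^i(F_i^\pi(a))-(1+\tau)\w(a)\Big],\\
Z&=\max_{H\subseteq\cR}\sum_i\min\big\{o_i,\;v^i(H\cap D_i)^-\big\},\\
Z'&=d\sum_i\sum_{r\in O_i}v_r|g_{ir}|.
\end{align*}
None of these depends on the sink. Clearly $\E[Z']\le0.8d$. The other two terms
are bounded in the Appendix.

\begin{lemma}\label{lem:noise}
We have $\E[Y_\pi]\le4.1d$ for every ordering $\pi$, and $\E[Z]\le11d^2$.
\end{lemma}

Now fix the estimates. Let $\cR_i^+=\{r:v^i_r\ge0\}$, and let $\cR_i^-$ be its
complement. Consider a joint action $a$ and a best response $b_i$ of agent $i$.
Write $H=\cR\setminus C(a)$ and $P_i=Q_i(a_i,a)$. The resources not covered by
the other agents form the disjoint union $H\cup P_i$. Comparing $b_i$ with
$\aopt_i$ therefore gives
\[
v^i(Q_i(b_i,a))\ge v^i(H\cap O_i)+v^i(H\cap D_i)+v^i(P_i\cap\aopt_i).
\]
It follows that
\[
v(H\cap O_i)\le\sum_{r\in Q_i(b_i,a)\cap\cR_i^+}|v^i_r|
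+\sum_{r\in P_i\cap\cR_i^-}|v^i_r|
+v^i(H\cap D_i)^-+d\sum_{r\in O_i}v_r|g_{ir}|.
\]
The left side is at most $o_i$ and every summand on the right is nonnegative.
So the inequality remains true if we cap any of the summands at $o_i$. Since
$\sum_iv(H\cap O_i)\ge1-\w(a)$, we obtain
\begin{equation}\label{eq:key}
1-\w(a)\le\sum_iw^i(Q_i(b_i,a)\cap\cR_i^+)+\sum_iw^i(P_i\cap\cR_i^-)+Z+Z'.
\end{equation}

Average Eq.~\eqref{eq:key} over $a\sim\sigma$ and over the best responses. By
Lemma~\ref{lem:couple}, the mean of the first sum is at most that of
$\sum_iw^i(F_i^\pi(a)\cap\cR_i^+)$. Since $P_i\subseteq F_i^\pi(a)$ for every
$\pi$, the mean of the second sum is at most that of
$\sum_iw^i(F_i^\pi(a)\cap\cR_i^-)$. These two expressions add up to
$\sum_iw^i(F_i^\pi(a))\le(1+\tau)\w(a)+Y_\pi$. Hence
\[
(2+\tau)\,\E_\sigma[\w]\ge1-\frac1{n!}\sum_\pi Y_\pi-Z-Z'
\]
for all sinks at once. By Lemma~\ref{lem:noise}, the right side has expectation
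at least $1-4.9d-11d^2\ge1-7d$.
\end{proof}

\begin{proof}[Proof of tightness]
First let $M>1/d$, so that $M\to\infty$. Put $N=M-1$, and define $\theta$ by
$\Pr(g>\theta)=6\ln N/N$. Then $\theta=(1+o(1))\sqrt{2\ln M}$.

Take $N$ resources of value $1$ and $N$ agents. Each agent selects either one
of these resources or a private resource of value $x$, where $0<x<1+d\theta$.
One further agent selects either all $N$ unit resources or a private resource
of value $\eta>0$. The optimal welfare is at least $N(1+x)$.

Join each of the first $N$ agents $i$ to the unit resources $r$ with
$g_{ir}>\theta$. If this graph has no perfect matching, Hall's theorem gives an
empty $k\times(N+1-k)$ block for some $k$. By symmetry we may take
$k\le(N+1)/2$, so this has probability at most
$2\sum_{k\ge1}N^{2k}N^{-3k}=2/(N-1)$.

Suppose that a perfect matching exists. Let the first $N$ agents follow it, and
let the last agent take its private resource. If the private resources are
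split finely enough, this joint action is a strict Nash equilibrium with
probability arbitrarily close to $1$. It is then a sink of welfare $N+\eta$.
Letting $\eta\to0$ and $x\to1+d\theta$, we get
\[
\inf\E[\pbest]\le\frac1{2+d\theta}+\frac2{N-1}=\frac{1+o(1)}{2+\tau}.
\]

If instead $M\le1/d$, then $\tau\to0$. Use the same instance with $N=1$ and
$x<1$, and split all of the resources finely. This gives
$\inf\E[\pbest]\le1/2$.
\end{proof}

The extremal sinks above are pure Nash equilibria. Under best responses,
non-convergence therefore does not affect the asymptotic worst case. Better
responses behave differently.

\section{Sink Equilibria from Better Responses}\label{sec:better}

We start with a guarantee. It follows from the stationarity identity of
\cite[Lemma~1]{kcm}, applied to better responses.

\begin{prop}\label{prop:better}
Let $\Lambda\ge n|\cR|$, and suppose that
$\varepsilon=2d\sqrt{\ln\Lambda}<1$. Then
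\[
\E[\pbetter]\ge\frac{1-1/\Lambda}{2+2M\varepsilon/(1-\varepsilon)}.
\]
\end{prop}

\begin{proof}
With probability at least $1-1/\Lambda$, we have $|dg_{ir}|\le\varepsilon$ for
all $i$ and $r$. Assume this, and write
$\kappa=(1-\varepsilon)/(1+\varepsilon)$ and $m_i(b)=v(Q_i(b,a))$. Every better
response $b$ satisfies $m_i(b)\ge\kappa m_i(a_i)$. A best response is chosen
with probability at least $1/M$, and it also satisfies
$m_i(b)\ge\kappa m_i(\aopt_i)$. So the mean of $m_i(b)$ over the better
responses is at least
\[
\kappa m_i(a_i)+\frac\kappa M\big(m_i(\aopt_i)-m_i(a_i)\big).
\]
Let $\sigma$ be a sink, and let $P=\E_\sigma[\sum_im_i(a_i)]\le\E_\sigma[\w]$.
By stationarity, one step does not change the expected welfare. Hence the means
above sum to $P$ in expectation. Since $\sum_im_i(\aopt_i)\ge\w(\aopt)-\w(a)$,
\[
(1-\kappa)P\ge\frac\kappa M\big(\w(\aopt)-\E_\sigma[\w]-P\big).
\]
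The claim follows from $(1-\kappa)/\kappa=2\varepsilon/(1-\varepsilon)$.
\end{proof}

This proof allows the errors to lower the welfare at nearly every step, which
looks pessimistic for independent, unbiased errors. The next theorem shows that
the resulting factor $M$ is real.

\begin{thm}\label{thm:better}
There are absolute constants $M_0$ and $C_0$ such that the following holds for
$M\ge M_0$ and $100/M\le\tau\le1/20$. There is an instance with at most $M$
actions per agent and $n|\cR|\le M^3$ for which, with probability at least
$1-2/M$,
\begin{enumerate}
\item[(i)] $\pbetter\le C_0/(\tau M)$, and
\item[(ii)] every best response sink and every coarse correlated equilibrium
has efficiency at least $1-C_0/(\tau M)$.
\end{enumerate}
\end{thm}

In the instance, most of the optimal welfare comes from a group of
\emph{workers}. A bait resource is repeatedly exposed and covered again. When
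it is exposed, a worker leaves its own resource to take it. When it is covered
again, that worker contributes nothing and drifts into useless actions. Each
such cycle wastes welfare, which is impossible without estimation errors. We
spread the waste over a \emph{chain} of $O(1/\tau)$ agents, each of whom
mistakes its share for a gain. Locks hold the chain on resources whose errors
have the required signs.

\begin{ex}[Ratchet]\label{ex:ratchet}
Let $K$ be the power of two in $(M^{1/3}/2,M^{1/3}]$, and let $V$ be the vector
space over $\mathbb F_2$ with $K$ elements. A \emph{key} is a nonzero element
of $V$. Set
\[
\theta=\tfrac13\sqrt{\ln M},\qquad
L=1+\Big\lceil\frac6{d\theta}\Big\rceil\le\frac{26}\tau,\qquad
N=\Big\lfloor\frac M{3600}\Big\rfloor,\qquad
c_j=2+\frac{6(j-1)}{L-1}.
\]
Thus $c_1=2$, $c_L=8$ and $c_{j+1}-c_j\le d\theta$.

\emph{Links.} The chain consists of agents $0,\dots,L$. For $1\le j\le L$,
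link $j$ has left agent $j-1$ and right agent $j$. It carries two kinds of
resources.
\begin{itemize}
\item For each $z\in V$, there is a \emph{lock} resource of value $1000/K$.
\item For each key $k$ and all $x,y\in\mathbb Z_3$, there is a \emph{cell}
$(k,x,y)$ of \emph{type} $x-y\in\mathbb Z_3$. Cells of types $0$, $1$ and $2$
have values $3$, $c_j$ and $30$, respectively.
\end{itemize}

\emph{Chain actions.} Agent $j$ chooses a \emph{phase} $x_j\in\mathbb Z_3$ and
a key for each adjacent link. On a link for which it chose $k$, it covers
\begin{itemize}
\item as left agent, the locks with $\langle k,z\rangle=0$ and the cells
$(k,x,y)$ with $x\ne x_j$;
\item as right agent, the locks with $\langle k,z\rangle=1$ and the cells
$(k,x,y)$ with $y\ne x_j$.
\end{itemize}
Agent $L$ also covers the bait $h$, of value $2$, exactly when $x_L\ne0$.

\emph{Workers.} There are $N$ workers. Worker $i$ selects a single resource:
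its own resource $r_i$ of value $1$, the bait $h$, or one of $M-2$ common
resources of value $0$. It is \emph{idle} in the last case and \emph{busy}
otherwise.
\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:better}]
For large $M$, Example~\ref{ex:ratchet} has $3K^2\le M$, $n\le M$ and
$|\cR|\le M^2$. On each adjacent link, a chain agent covers cells of total
value $2(33+c_j)\le82$. So a link contributes at most $1164$ to the welfare,
and
\begin{equation}\label{eq:opt}
N\le\w(\aopt)\le N+2+1164L.
\end{equation}
Choose an absolute constant $C_0$ such that $1200L/N\le C_0/(\tau M)$.

\emph{Step 1: the noise.} The probability that some $|dg_{ir}|$ exceeds $1/10$
is at most $M^3M^{-1/(100\tau^2)}\le1/M$. Call a key $k$ \emph{good} for link
$j$ if the cells $r$ of that link with key $k$ satisfy
\[
g_{j,r}\ge\theta,\ \ g_{j-1,r}\le0\quad\text{for type }1,
\qquad\qquad
g_{j,r}\le0,\ \ g_{j-1,r}\ge0\quad\text{for type }0.
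\]
The $K-1$ keys are good independently, each with probability
$2^{-9}\Pr(g\ge\theta)^3=M^{-1/6-o(1)}$. Hence some link lacks a good key with
probability at most $L\exp(-M^{1/6-o(1)})\le1/M$. From now on, assume that all
relative errors are at most $1/10$, and fix a good key for each link.

\emph{Step 2: the chain.} Let $\delta_j=x_{j-1}-x_j\in\mathbb Z_3$. Call a
joint action \emph{regular} if, on every link $j$, both agents use the fixed
key and $\delta_j\in\{0,1\}$. No condition is imposed on the workers. We find
the better responses of the chain agents at a regular joint action.

All locks are covered. Distinct keys are linearly independent, so changing a
key uncovers a quarter of the locks of that link. The agent then loses at least
$225$ and gains at most $1.1(82+82+2)<183$. Hence no better response changes a
key.

With the keys fixed, exactly one of the nine cells with the fixed key of link
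$j$ is uncovered, and it has type $\delta_j$. Define the \emph{cost} of an
agent as its estimate of these uncovered cells on its adjacent links. Its
utility is a constant minus this cost, except that $h$ adds between $0$ and
$2.2$ for agent $L$. At a regular joint action the cost is at most $17.6$,
whereas a cell of type $2$ costs at least $27$. So no better response creates a
difference of $2$.

For $0<j<L$, a change of $x_j$ preserves $\delta_j+\delta_{j+1}$ modulo $3$.
The only possibility left is to exchange $(\delta_j,\delta_{j+1})=(1,0)$ and
$(0,1)$. Because the keys are good,
\[
\text{cost}(1,0)\ge c_j(1+d\theta)+3>c_{j+1}+3\ge\text{cost}(0,1).
\]
Agent $0$ strictly prefers $\delta_1=1$, which costs at most $2.2$, to
$\delta_1=0$, which costs at least $2.7$. Agent $L$ strictly prefers
$\delta_L=0$, which costs at most $3.3$, to $\delta_L=1$, which costs at least
$7.2$. This last preference holds whatever the workers do.

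Call agent $j$ \emph{enabled} if $\delta_j=1$ and $\delta_{j+1}=0$, omitting
the first condition for $j=0$ and the second for $j=L$. We have shown that an
enabled agent has exactly two better responses: to stay, or to increase its
phase by one. Every other chain agent stays. In particular, the regular joint
actions form a closed set, and so they support a sink $\sigma$.

\emph{Step 3: the workers.} For a worker that is idle or shares $h$ with
another agent, all $M$ actions are better responses. A worker alone on $h$
stays there. A worker on $r_i$ stays there if $h$ is covered, and otherwise
chooses uniformly between $r_i$ and $h$. In the Appendix, we deduce the
following from these rules and Step 2.

\begin{lemma}\label{lem:queue}
Under $\sigma$, the expected number of busy workers is at most $32L$.
\end{lemma}

Thus $\E_\sigma[\w]\le1164L+2+32L\le1200L$. Together with Eq.~\eqref{eq:opt},
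this proves (i).

\emph{Step 4: the other equilibria.} The best response of worker $i$ is $h$ if
no other agent covers $h$, and $r_i$ otherwise. Once every worker has best
responded, no worker is idle and at most one is on $h$. So every best response
sink has expected welfare at least $N-1$.

In a coarse correlated equilibrium, worker $i$ does not gain by always playing
$r_i$. Therefore
\[
0.9\,\Pr(a_i\ne\{r_i\})\le2.2\,\Pr(i\text{ is alone on }h).
\]
The events on the right are disjoint for different $i$, so the expected welfare
is at least $N-3$. In both cases, Eq.~\eqref{eq:opt} gives an efficiency of at
least $1-1200L/N$. This proves (ii).
\end{proof}

\begin{cor}\label{cor}
Let $M\ge M_0$ and $\tau\le1/20$. Over the instances with at most $M$ actions
per agent and $n|\cR|\le M^3$,
\[
\inf\E[\pbetter]=\Theta\Big(\frac1{1+\tau M}\Big),
\]
where the implied constants are absolute.
\end{cor}

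\begin{proof}
Proposition~\ref{prop:better} with $\Lambda=M^3$ has $\varepsilon=\sqrt6\,\tau$
and gives the lower bound $(1-M^{-3})/(2+6\tau M)$. The upper bound is trivial
if $\tau M<100$. Otherwise, Theorem~\ref{thm:better} gives
$\E[\pbetter]\le C_0/(\tau M)+2/M$.
\end{proof}

If $\tau>1/20$, we can split every resource so that the effective value of
$\tau$ lies in $[1/40,1/20]$. Hence, for every fixed $d>0$ and all large $M$,
there are instances with $\E[\pbetter]=O(1/M)$.

The example also shows the limit of \cite[Prop.~5]{kcm}. When all relative
errors are at most $1/10$,
\[
\sum_i\big(\mathrm U_i(a)-\mathrm U_i(\aopt_i,a_{-i})\big)
\le1.1\,\w(a)-0.9\big(\w(\aopt)-\w(a)\big).
\]
So the game is $(0.9,2)$-smooth in the sense of \cite{kcm}, and every better
response sink contains a joint action with at least $0.45$ of the optimal
welfare. By Theorem~\ref{thm:better}, no positive constant can replace $0.45$
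in the corresponding statement about the mean.

\section{Conclusion}\label{sec:conc}

Under independent, unbiased Gaussian errors, best responses in covering games
tolerate noise of order $1/\sqrt{\ln M}$, regardless of the number of agents
and resources. Uniform better responses can tolerate a factor of $M$ less, and
this is tight when $n|\cR|\le M^3$. We have not optimized the constants in
Theorem~\ref{thm:better}, which are large.

Two questions remain open. The first is whether the lower bound in
Corollary~\ref{cor} holds without the restriction on $n|\cR|$. The second
concerns Example~\ref{ex:ratchet}, which uses ties among the idle actions and
controls only the worst sink. We do not know whether a loss of the same order
can occur under strict better responses, or in every sink.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We treat each scale separately. For $k\in\mathbb Z$, let
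\[
\cR_k=\{r:2^{k-1}<v_r\le2^k\},\qquad I_k=\{i:o_i>2^{k-1}\}.
\]
Any nonnegative numbers $x_l$ with sum at most $1$ satisfy
\begin{equation}\label{eq:dyadic}
\sum_k2^k\,\#\{l:x_l>2^{k-1}\}\le4,\qquad
\sum_k2^k\,\#\{l:2^{k-1}<x_l\le2^k\}\le2.
\end{equation}
This applies to the $o_i$, and to the values of the resources in any $C(a)$.

\emph{The term $Y_\pi$.} Let $t=\sqrt{2\ln M}$ and $e_{ir}=(|g_{ir}|-t)^+$. If
$v_r\ge o_i$, then $w^i_r\le v_r$. Otherwise
$w^i_r\le(1+\tau)v_r+dv_re_{ir}$, and $r\in\cR_k$ implies $i\in I_k$. Hence
\begin{equation}\label{eq:excess}
\sum_iw^i(F_i^\pi(a))-(1+\tau)\w(a)\le d\sum_k2^kE_k(a),\qquad
E_k(a)=\sum_{i\in I_k}\ \sum_{r\in F_i^\pi(a)\cap\cR_k}e_{ir}.
\end{equation}

Fix $k$. A \emph{partial joint action} $p$ assigns actions to a subset
$J\subseteq I_k$. For $i\in J$, let $G_i(p)$ consist of the resources in
$p_i\cap\cR_k$ that no earlier member of $J$ covers, and let
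$S_i(p)=\sum_{r\in G_i(p)}e_{ir}$. Define
\[
\Xi_k=\sum_{J,\,p}\ \prod_{i\in J}
\exp\big(tS_i(p)-|G_i(p)|\big)\,\mathbf 1\{S_i(p)>0\},
\]
where $J=\emptyset$ contributes $1$. Given $a$, let $J$ be the set of agents
that contribute a positive amount to $E_k(a)$, and let $p$ be the restriction
of $a$ to $J$. The sets $G_i(p)$ are disjoint subsets of $C(a)\cap\cR_k$, and
$G_i(p)\supseteq F_i^\pi(a)\cap\cR_k$. The corresponding term of $\Xi_k$ shows
that
\begin{equation}\label{eq:xi}
tE_k(a)\le\ln\Xi_k+|C(a)\cap\cR_k|\qquad\text{for every }a.
\end{equation}

Completing the square gives
$\E[\exp(te_{ir})\mathbf 1\{e_{ir}>0\}]=\exp(-t^2/2)=1/M$. Let $s=|G_i(p)|$. A
union bound over the resource with positive excess yields
\[
\E\big[\exp(tS_i(p))\mathbf 1\{S_i(p)>0\}\big]
\le\frac sM\Big(1+\frac1M\Big)^{s-1}\le\frac{\exp(s)}M .
\]
For fixed $p$, the factors of different agents are independent. Each $J$ has at
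most $M^{|J|}$ assignments, so $\E[\Xi_k]\le2^{|I_k|}$. By Jensen's inequality,
$\E[\ln\Xi_k]\le|I_k|\ln2$. Eqs.~\eqref{eq:dyadic}--\eqref{eq:xi} and
$t\ge\sqrt{2\ln2}$ now give
\[
\E[Y_\pi]\le\frac dt(4\ln2+2)\le4.1d.
\]

\emph{The term $Z$.} We use a standard maximal inequality. Consider $2^p$ sums,
each of $q$ independent variables $\xi$ with $\E[\exp(s\xi)]\le2$. Then the
expected maximum of these sums is at most $(p+q)\ln2/s$. Indeed, one bounds the
exponential of the maximum by the sum of the exponentials and applies Jensen's
inequality.

Split $D_i$ into $D_i^<=\{r\in D_i:v_r<o_i\}$ and its complement $D_i^\ge$.
Then $Z\le Z_1+Z_2$, where
\[
Z_1=\max_H\sum_iv^i(H\cap D_i^<)^-,\qquad
Z_2=\max_H\sum_io_i\,\mathbf 1\{v^i(H\cap D_i^\ge)<0\}.
\]

For $Z_1$, group the resources by the classes $\cR_k$. Only agents in $I_k$
contribute to class $k$. A sum of negative parts is a maximum over subsets $J$
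of agents, so
\[
Z_1\le\sum_k2^k\max_{J\subseteq I_k}\ \sum_{r\in\cR_k\cap C(\aopt)}X_{r,J}^-,
\qquad
X_{r,J}=\sum_{i\in J:\;r\in D_i^<}(1+dg_{ir}).
\]
For $s=2/d^2$ we have $\E[\exp(-sX_{r,J})]=1$, and hence
$\E[\exp(sX_{r,J}^-)]\le2$. For fixed $J$, these variables are independent over
$r$. The maximal inequality and Eq.~\eqref{eq:dyadic} give
$\E[Z_1]\le(4+2)\ln2/s=3d^2\ln2$.

For $Z_2$, group the agents by $2^{k-1}<o_i\le2^k$. For group $k$, only the
intersection of $H$ with $\{r\in C(\aopt):v_r>2^{k-1}\}$ matters. For a fixed
set $S$, the variable $v^i(S)$ is normal with mean $v(S)$ and standard
deviation at most $d\,v(S)$. It is therefore negative with probability at most
$\exp(-s)$, where now $s=1/(2d^2)$. So for fixed $H$, the indicators in $Z_2$
are independent and satisfy the moment condition. The maximal inequality and
Eq.~\eqref{eq:dyadic} give $\E[Z_2]\le(4+2)\ln2/s=12d^2\ln2$.

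In total, $\E[Z]\le15d^2\ln2\le11d^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
The estimates are fixed here, and all probabilities refer to the process. Give
each agent an independent Poisson clock of rate $1$. This does not change the
stationary distributions. Start from any regular joint action, and let $T=60L$.

\emph{Speed of the chain.} The chain evolves independently of the workers. An
enabled agent remains enabled until it moves, since neither neighbor can move
in the meantime. Let $(j,m)$ denote the $m$th move of agent $j$, and let
$\omega(j,m)$ be the delay between its enabling and its execution. These delays
are independent exponential variables of rate $1/2$.

Let $\delta_1,\dots,\delta_L\in\{0,1\}$ be the initial differences. Move
$(j,m)$ is enabled at time $0$, or by move $(j-1,m-\delta_j)$, or by move
$(j+1,m-1+\delta_{j+1})$. Give $(j,m)$ the rank
$2m+\sum_{l\le j}(1-2\delta_l)$. Both possible predecessors have rank exactly
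one less. The rank of $(L,3L+1)$ exceeds that of any other move by at most
$7L$. Tracing predecessors back, the time of move $(L,3L+1)$ is thus the sum of
the delays along one of at most $2^{8L}$ paths, each with at most $8L$ distinct
moves. Since $\E[\exp(\omega/4)]=2$, this time exceeds $T$ with probability at
most
\[
2^{8L}\cdot2^{8L}\exp(-15L)<0.03.
\]

Exactly $L$ of the first $3L$ moves of agent $L$ take its phase from $0$ to
$1$, and their indices are determined by its initial phase. Suppose that such a
move $(L,m)$ occurs at time $s$. Call $[s-1,s+1]$ a \emph{window} if
$\omega(L,m)\ge1$, $\omega(L,m+1)\ge1$ and $s+1\le T$. The windows are disjoint
subintervals of $[0,T]$. There are at most $L$ of them, and their expected
number is at least $L(e^{-1}-0.03)\ge L/3$. Agent $L$ does not cover $h$ in the
first half of a window, and covers it in the second half.

\emph{Effect of a window.} Condition on the whole trajectory of the chain, and
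on the workers' history up to the start of a window. Suppose that some worker
is busy at that time. During the first half, as long as no worker is on $h$,
this worker moves to $h$ at rate $1/2$. So with probability at least
$1-e^{-1/2}$, some worker is on $h$ at some time in the first half. The first
such worker stays there until its clock rings while $h$ is shared. This happens
within the window with probability at least $1-e^{-1}$, and the worker then
becomes idle with probability $1-2/M$. So some worker becomes idle during the
window with probability at least
\[
(1-e^{-1/2})(1-e^{-1})(1-2/M)\ge1/5.
\]

\emph{Drift.} Let $X_s$ be the number of busy workers at time $s$. Let $A$ count
the transitions from idle to busy during $[0,T]$. Let $B$ be the smaller of $L$
and the number of transitions from busy to idle during $[0,T]$.

An idle worker becomes busy at rate $2/M$. Given the initial state, $A$ is
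therefore dominated by a Poisson variable of mean $2NT/M\le L/30$. In
particular, $\E[A^2]\le L^2$.

Suppose that $X_0\ge L$. At the start of each window, either some worker is
busy or $L$ transitions to idle have already occurred. Call the window
successful if it contains a transition to idle or if $L$ of them precede it.
Each window is successful with conditional probability at least $1/5$, and $B$
is at least the number of successful windows. Hence $B$ has mean at least
$L/15$ from every regular initial state with $X_0\ge L$.

Finally, start the process from $\sigma$. We have $0\le X_T\le X_0+A-B$ and
$\E[X_T^2]=\E[X_0^2]$. Squaring and using
$\E[X_0\mathbf 1\{X_0\ge L\}]\ge\E[X_0]-L$, we obtain
\[
0\le2\,\E[X_0(A-B)]+\E[A^2+B^2]
\le\frac L{15}\E[X_0]-\frac{2L}{15}\big(\E[X_0]-L\big)+2L^2.
\]
This rearranges to $\E[X_0]\le32L$.
\end{proof}

\end{document}
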